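# Finite Sample Analysis of the Controllable Canonical Form: The Exact Best-Case Exponent under Bounded Modal Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of the controllable canonical form of an $n$ dimensional linear system with $p$ inputs, $m$ outputs and Gaussian measurement noise. We fix $p$ and $m$, and assume equal controllability indices and bounded gains in modal coordinates. If the poles lie in $[-1,1]$, every such system requires $2^{n/p-o(n)}$ unit-energy trajectories of polynomial length. We construct a system and an algorithm for which $2^{n/p+o(n)}$ trajectories of length $n^5$ suffice. With a single trajectory, the best-case length is $2^{n/(2p)+o(n)}$. The lower bounds hold for unbiased estimators. At inverse-polynomial accuracy, they also hold for biased and adaptive algorithms that are reliable on all stable or marginally stable systems. We also determine the exponent for complex poles whose angles lie in a prescribed closed set.

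**Index Terms.** System identification, controllable canonical form, sample complexity, Cramér–Rao bound, Fisher information matrix.

## I. Introduction

A linear time-invariant system has many state-space realizations, and an identified model must be reported in one of them. The controllable canonical form is a standard choice, because it displays the coefficients of the transfer function and makes pole placement immediate [1]. Finite sample guarantees for the Ho–Kalman algorithm [2], [3] concern a balanced realization, and they deteriorate as the smallest Hankel singular value decreases.

Sun, Li and Mo [4] showed that this deterioration affects every system with real stable poles and bounded modal gains. Using the singular value estimates of Beckermann and Townsend [5], they also bounded the Fisher information of the poles in the *diagonal* form. With $\kappa=n/(pm)$, an unbiased estimator needs $\exp\{\Omega(\kappa/\log K)\}$ trajectories of length $K$, up to polynomial factors, or one trajectory of length $\exp\{\Omega(\sqrt\kappa)\}$. They left the controllable form as future work, and raised the extension to regions of complex poles.

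The closest later result is due to Li, Lu, Mo and Chen [6]. By a two-hypothesis argument, they prove that locating poles in a fixed compact subset of the open unit disc is exponentially hard. Their rate depends on the hyperbolic Chebyshev constant of the subset, and it degenerates as the subset grows to $[-1,1]$. For fully observed systems, instance-specific lower bounds appear in [7] and exponentially hard examples in [8]. Cramér–Rao formulas for the transfer function coefficients of a given scalar system are classical [9], as is the numerical fragility of companion forms [10]. These works do not determine the cost of the canonical form for the most favorable system.

We determine that cost on the exponential scale. The poles may be real or complex, with angles in a prescribed set $E$. The answer depends on $E$ through an extremal constant $\beta$, which equals $\sqrt2$ for real poles. Under the assumptions of Section II (equal controllability indices and bounded modal gains), our contributions are the following.

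1. For every system and every input, the Cramér–Rao bound from $N$ trajectories of length $K$ is at least $\beta^{2n/p}/(NK^2)$, up to a polynomial in $n$. For the state matrix alone, $K^2$ is replaced by $K^4$.
2. For fixed $p,m$ and $n^5\le K\le e^n$, we construct a system that attains both bounds up to a factor $e^{o(n)}$. The base and both powers of $K$ are therefore optimal.
3. At inverse-polynomial accuracy, the same laws hold for biased algorithms with adaptive inputs, provided they are reliable on all stable or marginally stable systems. A filtered Ho–Kalman algorithm attains them on our example.

Section II formulates the problem. Section III analyzes the Fisher information, and Section IV derives the sample complexity. Section V gives examples and Section VI concludes. The lemmas are proved in the Appendix.

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $e_k$ is a coordinate vector. For a matrix polynomial $X$, we write $\|X\|_\infty=\max_{|z|=1}\|X(z)\|$, while $\|X\|_1$ and $\|X\|_2$ are the $\ell^1$ and $\ell^2$ norms of its list of coefficients. Divided differences are written $X[z,x]$ and $X[z,x,x']$. For a proper transfer function $G=\sum_{k\ge0}G_kz^{-k}$, $\|G\|_K$ is the spectral norm of the block lower triangular Toeplitz matrix built from $G_0,\dots,G_K$.

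## II. Problem Formulation

Consider the real system
$$
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+v_k, \tag{1}
$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^p$, $y_k\in\mathbb R^m$ and transfer function $G(z)=C(zI-A)^{-1}B$. Fix a closed proper subset $E$ of the unit circle that contains $1$ and is invariant under conjugation.

**Assumption 1.**

1. The system is minimal, $\nu=n/p$ is an integer, and $[B\ AB\ \cdots\ A^{\nu-1}B]$ is invertible.
2. Every pole has the form $r\zeta$ with $0\le r\le1$ and $\zeta\in E$.
3. The system has a realization in which $A$ is normal and $\|B\|\|C\|\le\Delta$, where $\Delta\ge1$.

The invertibility in item 1 says that the controllability indices are equal. It holds generically when $p$ divides $n$, and follows from minimality when $p=1$. The diagonal systems of [4] satisfy items 2 and 3 with $E=\{\pm1\}$ and $\Delta=n\sqrt{pm}$, if the entries of $B$ and $C$ are at most one in magnitude.

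By item 1, there is a unique $p\times p$ matrix polynomial $D(z)=\sum_{k\le\nu}D_kz^k$ with
$$
D_\nu=I,\qquad \sum_{k=0}^{\nu}A^kBD_k=0 . \tag{2}
$$
Then $(zI-A)^{-1}BD(z)$ is a polynomial of degree less than $\nu$, and $\det D(z)=\det(zI-A)$. Write $P=GD=\sum_{k<\nu}P_kz^k$. The controllable canonical form [1] is
$$
A_c=\begin{bmatrix}0&I&&\\&&\ddots&\\&&&I\\-D_0&-D_1&\cdots&-D_{\nu-1}\end{bmatrix},\quad
B_c=\begin{bmatrix}0\\\vdots\\0\\I\end{bmatrix},\quad
C_c=\begin{bmatrix}P_0&\cdots&P_{\nu-1}\end{bmatrix}.
$$
The unknown vector $\theta$ lists the entries of all $D_k$ and $P_k$ with $k<\nu$. We consider two targets $\theta^{(\ell)}$. The first is the whole form, $\theta^{(1)}=\theta$. The second is the state matrix, so $\theta^{(2)}$ lists only the entries of the $D_k$.

**Assumption 2.** We collect $N$ trajectories $\{(u_k,y_{k+1})\}_{k=0}^{K-1}$. Each starts at $x_0=0$ and satisfies $\sum_k\|u_k\|^2\le1$. All noise vectors are independent and standard Gaussian.

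**Remark 1.** Some bound on the modal gains is necessary. For $G(z)=z^{-n}$, one impulse response of length $2n$ has the identity as its Fisher information matrix for $\theta$. This system is a limit of systems with distinct real poles.

**Remark 2.** We measure absolute errors in $\theta$, since these matter even when $\theta$ is large. For $p=1$, changing $D_0$ by at most one can make $|D_0|=1$, which rules out asymptotic stability.

Define
$$
\beta=\inf_{k\ge1}\ \min_{\zeta_1,\dots,\zeta_k\in E}\Big\|\prod_{j=1}^k(z-\zeta_j)\Big\|_\infty^{1/k}. \tag{3}
$$

**Lemma 1.** We have $1<\beta\le2$. If $E=\{\pm1\}$, then $\beta=\sqrt2$. If $E=\{e^{i\phi}:|\phi|\le\alpha\}$ with $0\le\alpha\le\pi/2$, then $\beta=2\cos(\alpha/2)$.

Throughout, $n$ is large enough that $\beta^\nu\ge54$. In asymptotic statements, $p,m,E$ are fixed and the $o(n)$ terms are uniform in $K$ and $N$.

## III. Analysis of the Fisher Information Matrix

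For a given input, let $\mu(\theta)$ be the noise-free output sequence and $\dot\mu(\theta)$ its Jacobian. The Fisher information matrix $\mathbf I(\theta)$ is the sum of $\dot\mu^\top\dot\mu$ over the trajectories. Put
$$
V_\ell(\theta)=\sup_{\xi:\ \xi^{(\ell)}\ne0}\frac{\|\xi^{(\ell)}\|^2}{\xi^\top\mathbf I(\theta)\xi}.
$$
This is the Cramér–Rao bound on the largest eigenvalue of the covariance of an unbiased estimator of $\theta^{(\ell)}$. In particular, $V_1=1/\lambda_{\min}(\mathbf I(\theta))$.

### A. A Bound for Every System

Every admissible system has a neighbor with a different canonical form and almost the same outputs.

**Lemma 2.** Let Assumption 1 hold and let $\ell\in\{1,2\}$. There is a rational curve $\theta_\varepsilon$, defined for $0\le\varepsilon\le1/(500\nu^4)$, with $\theta_0=\theta$. Its systems $G_\varepsilon$ have all poles in the closed unit disc, and for every $K\ge1$,
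$$
\|\theta^{(\ell)}_\varepsilon-\theta^{(\ell)}\|\ge3\varepsilon,\qquad
\|G_\varepsilon-G\|_K\le3000\,\Delta n^5K^\ell\beta^{-\nu}\varepsilon . \tag{4}
$$

**Theorem 1.** Under Assumptions 1 and 2, for all deterministic inputs and $\ell\in\{1,2\}$,
$$
V_\ell(\theta)\ge\frac{\beta^{2n/p}}{10^7\Delta^2n^{10}\,NK^{2\ell}} .
$$

*Proof.* Let $\xi$ be the derivative of $\theta_\varepsilon$ at zero. By (4), $\|\xi^{(\ell)}\|\ge3$, and each trajectory has $\|\dot\mu\,\xi\|\le3000\Delta n^5K^\ell\beta^{-\nu}$. ∎

### B. A System That Attains the Bound

The example places its poles in geometric progressions close to the zeros of a nearly extremal polynomial in (3). Its canonical form can be recovered from linear statistics of the output.

**Lemma 3.** Let $n$ be a sufficiently large multiple of $p$, and let $n^5\le K\le e^n$. There exist

- a system $\theta_*$ with distinct poles that satisfies Assumption 1 with $\Delta=n$,
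- an input of energy one and a linear statistic $M(\theta)=L\mu(\theta)$, and
- a map $\Phi$ defined on a complex Euclidean ball $\|M-M_*\|\le\rho$,

with the following properties.

(a) $\rho\ge e^{-o(n)}$, $\|L\|_{\rm F}\le e^{o(n)}/K$, and $\|M(\theta_*)-M_*\|<\rho/4$.

(b) $\Phi(M(\theta))=\theta$ for every $\theta$ such that $M(\theta)$ lies in the ball.

(c) On the concentric ball of radius $3\rho/4$, the component $\Phi^{(\ell)}$ has Lipschitz constant at most $\beta^\nu e^{o(n)}K^{1-\ell}$.

If $E\subseteq\{\pm1\}$, the example is diagonal and all entries of $B$ and $C$ are $0$ or $1$.

**Theorem 2.** Let $n^5\le K\le e^n$. For the system of Lemma 3, with its input repeated $N$ times, and for $\ell\in\{1,2\}$,
$$
V_\ell(\theta_*)\le\frac{\beta^{2n/p}\,e^{o(n)}}{NK^{2\ell}} .
$$

*Proof.* Differentiate (b) at $\theta_*$ in a direction $\xi$. By (a) and (c),
$$
\|\xi^{(\ell)}\|\le\beta^\nu e^{o(n)}K^{-\ell}\|\dot\mu\,\xi\|.
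$$
The claim follows from $\xi^\top\mathbf I\xi=N\|\dot\mu\,\xi\|^2$. ∎

## IV. Analysis of Sample Complexity

We now drop unbiasedness. An algorithm may choose its inputs adaptively, subject to Assumption 2, and then either return an estimate or decline.

We call it **$\varepsilon$-reliable** for $\theta^{(\ell)}$ if it returns an estimate with error greater than $\varepsilon$ with probability at most $0.1$. This must hold for every minimal canonical form with poles in the closed unit disc, which excludes algorithms that simply guess one system. The algorithm **identifies** $\theta$ if, under $\theta$, it returns an estimate with probability at least $0.9$.

**Theorem 3.** Let $\theta$ satisfy Assumption 1, and let $0<\varepsilon\le1/(500\nu^4)$. If an algorithm that is $\varepsilon$-reliable for $\theta^{(\ell)}$ identifies $\theta$, then
$$
NK^{2\ell}\ge\frac{\beta^{2n/p}}{10^7\Delta^2n^{10}\varepsilon^2}.
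$$

*Proof.* Nonminimality is an algebraic condition, so it occurs at only finitely many points of the curve in Lemma 2. Choose a minimal $\theta'=\theta_{\varepsilon'}$ with $2\varepsilon/3<\varepsilon'\le\varepsilon$. The two targets are more than $2\varepsilon$ apart.

Consider the event that an estimate within $\varepsilon$ of $\theta^{(\ell)}$ is returned. It has probability at least $0.8$ under $\theta$ and at most $0.1$ under $\theta'$. By Pinsker's inequality, the Kullback–Leibler divergence between the two laws of the data is at least $0.98$.

By the chain rule, this divergence is half the expected squared distance between the two noise-free responses to the realized inputs. It is therefore at most $\frac N2\|G_{\varepsilon'}-G\|_K^2$. Now apply (4). ∎

**Remark 3.** The proof uses reliability only at $\theta$ and at one neighbor. That neighbor need not satisfy Assumption 1. If the poles of $\theta$ are real and distinct, so are those of the neighbor for all sufficiently small $\varepsilon$.

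The matching algorithm uses the objects of Lemma 3.

**Step 1:** Apply the input $N$ times and average the outputs.

**Step 2:** Apply $L$ to the average, obtaining $\widehat M$.

**Step 3:** If $\|\widehat M-M_*\|\le\rho/2$, return $\operatorname{Re}\Phi^{(\ell)}(\widehat M)$. Otherwise decline.

**Theorem 4.** Let $n^5\le K\le e^n$ and $0<\varepsilon\le1$. For large $n$ and a suitable nonnegative $o(n)$ term, the condition
$$
NK^{2\ell}\ge\beta^{2n/p}e^{o(n)}/\varepsilon^2
$$
ensures that this algorithm is $\varepsilon$-reliable for $\theta^{(\ell)}$. It then identifies every $\theta$ in the neighborhood $\|M(\theta)-M_*\|<\rho/4$ of $\theta_*$.

*Proof.* Under any $\theta$, Markov's inequality gives, with probability at least $0.9$,
$$
\|\widehat M-M(\theta)\|\le\sqrt{10/N}\,\|L\|_{\rm F}\le\frac{e^{o(n)}}{K\sqrt N}.
$$
The hypothesis implies $NK^2\ge\beta^\nu$, so this error is at most $\rho/4$ for large $n$. On this event, the algorithm answers for every $\theta$ in the stated neighborhood. Moreover, whenever it answers, both $\widehat M$ and $M(\theta)$ lie in the ball of radius $3\rho/4$. By (b) and (c), its error is at most $\beta^\nu e^{o(n)}/(K^\ell\sqrt N)\le\varepsilon$. ∎

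Suppose that $n\le\Delta\le e^{o(n)}$ and $e^{-o(n)}\le\varepsilon\le1/(500\nu^4)$. Minimizing over all systems in Assumption 1 and all reliable algorithms gives two exact laws.

**(I) Many trajectories.** If $n^5\le K\le e^{o(n)}$, the least sufficient number of trajectories, for either target, is
$$
N=\beta^{2n/p+o(n)} .
$$
The lower bound also holds for every shorter length.

**(II) One trajectory.** The least sufficient length is
$$
K=\beta^{n/(\ell p)+o(n)} .
$$

By Theorems 1 and 2, the same sample sizes are necessary and sufficient to bring the Cramér–Rao bound below a fixed constant. Neither exponent depends on the fixed number $m$ of outputs.

**Remark 4.** The exponential cost comes from the choice of coordinates. As an intermediate step, the algorithm computes the nearly diagonal state matrix in (13). With $K=n^5$ and $N=e^{o(n)}$, its eigenvalues already give the poles to inverse-polynomial accuracy throughout the neighborhood in Theorem 4. The canonical form of $\theta_*$ still requires $\beta^{2n/p-o(n)}$ trajectories.

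## V. Examples

Lemma 1 makes the two laws explicit. The entries below are exact up to factors $e^{o(n)}$, with $\nu=n/p$.

| Poles | Number of trajectories in (I) | Length in (II), whole form | Length in (II), state matrix |
|---|---|---|---|
| $[-1,1]$ | $2^{\nu}$ | $2^{\nu/2}$ | $2^{\nu/4}$ |
| $[0,1]$ | $4^{\nu}$ | $2^{\nu}$ | $2^{\nu/2}$ |
| Sector of half-angle $\alpha\le\pi/2$ | $(2+2\cos\alpha)^{\nu}$ | $(2+2\cos\alpha)^{\nu/2}$ | $(2+2\cos\alpha)^{\nu/4}$ |

The first row is the pole region of [4]. The second arises when a continuous-time system with real stable poles is sampled. The third covers oscillatory systems sampled at least four times per period.

## VI. Conclusion

For bounded modal gains, equal controllability indices and fixed $p,m$, we have found the exact best-case exponent for identifying the controllable canonical form. With real poles, it costs $2^{n/p+o(n)}$ trajectories of polynomial length at least $n^5$. We have not determined the exponent for shorter trajectories, for growing $p$ and $m$, or for unequal indices.

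## Appendix

### A. Preliminaries

We use the following standard facts.

- The quantity $\|G\|_K$ is submultiplicative. It is at most $\sum_{k\le K}\|G_k\|$, and at most $\sup_{|z|\ge1}\|G(z)\|$.
- A matrix polynomial of degree at most $\nu$ satisfies $\|X(z)\|\le|z|^\nu\|X\|_\infty$ for $|z|\ge1$, and each coefficient has norm at most $\|X\|_\infty$. If its degree is less than $\nu$, then $\|X\|_\infty\le\sqrt\nu\|X\|_2$. If it has $p$ columns, then $\|X\|_2\le\sqrt p\|X\|_\infty$.
- (A. A. Markov's inequality.) On an interval of length $2b$, a real vector polynomial of degree at most $\nu$ satisfies $\max\|dX/dz\|\le(\nu^2/b)\max\|X\|$.
- Every complex matrix $X$ has a real unit vector $y$ with $\|Xy\|\ge\|X\|/\sqrt2$.

For $|z|=|\zeta|=1$ and $r\ge0$, we also have
$$
|z-r\zeta|^2=|rz-\zeta|^2=(1-r)^2+r|z-\zeta|^2. \tag{5}
$$

The next lemma uses the standard all-pass completion of a controllable pair.

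**Lemma 4.** Under Assumption 1, there is a real row polynomial $w$ of degree at most $\nu$ with $\|w(0)\|\ge1$, such that $\psi=wD^{-1}$ is analytic and satisfies $\|\psi(z)\|\le1$ on $|z|\ge1$.

*Proof.* Split $A=A_s\oplus A_u$ according to whether the eigenvalues lie inside or on the unit circle. Let $B_s$ be the corresponding part of $B$. Normalize the controllability Gramian of $(A_s,B_s)$ to the identity. Then $[A_s\ B_s]$ has orthonormal rows, and we complete it by rows $[C_s\ J_s]$ to an orthogonal matrix.

The function $\Theta=J_s+C_s(zI-A_s)^{-1}B_s$ is stable and all-pass, hence contractive on $|z|\ge1$. If $A_s$ is empty, take $\Theta=I$. The product $\Theta D$ is a polynomial of degree at most $\nu$, and
$$
\det(\Theta D)(z)=\det(zI-A_u)\det\begin{bmatrix}zI-A_s&-B_s\\C_s&J_s\end{bmatrix}.
$$
This has modulus one at $z=0$. By Hadamard's inequality, some row $w$ of $\Theta D$ has $\|w(0)\|\ge1$. ∎

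### B. Proof of Lemma 1

The polynomial $z-1$ gives $\beta\le2$. Let $q$ be monic of degree $k$ with all zeros on the unit circle. By the Erdős–Turán theorem [11], the number of its zeros in an arc of angle $\omega$ differs from $k\omega/(2\pi)$ by at most $16\sqrt{k\log\|q\|_1}$. Apply this to high powers of any polynomial in (3), using an arc disjoint from $E$. Since $\|q\|_1\le(k+1)\|q\|_\infty$, we obtain $\log\beta\ge(\omega/(32\pi))^2>0$.

For $E=\{\pm1\}$, evaluation at $z=i$ gives $\beta\ge\sqrt2$, and $z^2-1$ gives equality. For the arc, evaluation at $z=-1$ gives $\beta\ge2\cos(\alpha/2)$. The polynomial $z^2-2z\cos\alpha+1$ has norm $2+2\cos\alpha$ and gives equality. ∎

### C. Proof of Lemma 2

Use the normal realization, so that $\|A\|\le1$ and $\|G\|_K\le\Delta K$. Primes on matrices and transfer functions denote the perturbed system. Put $h=\|D\|_\infty$.

**Case 1: $h>\beta^\nu/27$.** Here $h>2$. Let $s=18\sqrt\nu\,\varepsilon/h$. Then $s\le1/2$ and $s\le486\sqrt\nu\,\beta^{-\nu}\varepsilon$.

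For $\ell=2$, take $A'=(1-s)A$. By (2), $D_k'=(1-s)^{\nu-k}D_k$, and hence
$$
\|D'-D\|_2\ge s\|D-z^\nu I\|_2\ge s(h-1)/\sqrt\nu\ge3\varepsilon .
$$
Also $\|G'-G\|_K\le\Delta\sum_{k<K}ks\le\Delta K^2s$, which proves (4).

For $\ell=1$, choose $|z_0|=1$ with $\|D(z_0)\|=h$. There are two possibilities.

*All singular values of $D(z_0)$ are at least $h/2$.* Then $z_0$ is not a pole. Since $\|z_0I-A\|\le2$, there is a real unit row $c$ with $\|c(z_0I-A)^{-1}B\|\ge\|B\|/(2\sqrt2)$. Take $C'=C+se_1c/\|B\|$. Then $\|G'-G\|_K\le sK$ and
$$
\|(P'-P)(z_0)\|=\|(G'-G)(z_0)D(z_0)\|\ge sh/6 .
$$

*Some singular value is less than $h/2$.* Then $D(z_0)$ is at distance more than $h/4$ from every scalar matrix. The average of $U^\top D(z_0)U$ over signed permutation matrices $U$ is scalar. So some such $U$ satisfies $\|D(z_0)U-UD(z_0)\|>h/4$. Take $B'=B(I+sU)$. Then $D'=(I+sU)^{-1}D(I+sU)$, and
$$
\|(D'-D)(z_0)\|\ge\frac{sh}{4(1+s)}\ge sh/6,\qquad \|G'-G\|_K\le s\Delta K .
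$$

Since $sh/6=3\sqrt\nu\,\varepsilon$, both possibilities give (4).

**Case 2: $h\le\beta^\nu/27$.** We exploit an approximate cancellation between $P$ and $D$ near the origin.

*Choice of a point.* Take $w$ and $\psi$ from Lemma 4. Let $b\ge1$ be the maximum of $\|w\|$ on $[-1/(4\nu),1/(4\nu)]$. By A. A. Markov's inequality, $w$ is $4\nu^3b$-Lipschitz there. Hence $\|w\|\ge b/2$ on a subinterval $J$ of length $1/(8\nu^3)$.

The middle half of $J$ cannot be covered by $n$ open intervals of radius $1/(32\nu^3n)$. It therefore contains a point $x_1$ at distance at least $1/(32n^4)$ from every pole. Normality gives
$$
\|G(x_1)\|\le32n^4\Delta. \tag{6}
$$

For a pole $\lambda=r\zeta$ and $|z|=1$, equation (5) gives $|z-\lambda|\ge\frac{1+r}2|z-\zeta|$. Also $|x_1-\lambda|\le\frac{1+r}2(1+2|x_1|)$. Multiplying over the poles and using (3),
$$
\|D(\cdot)D(x_1)^{-1}\|_\infty\ge\max_{|z|=1}\left|\frac{\det D(z)}{\det D(x_1)}\right|^{1/p}\ge e^{-1/2}\beta^\nu .
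$$
Put $t=14\sqrt\nu\,\varepsilon\le1/(32\nu^3)$. By the last inequality, we can choose a real vector $v$, proportional to $t$, such that $y=D(x_1)v$ satisfies
$$
b\|Dv\|_\infty=t,\qquad \|y\|\le3\beta^{-\nu}t . \tag{7}
$$
Since $D$ is monic, $b\|v\|\le t$.

*The perturbation.* Define
$$
\varphi(z)=w(z)v,\qquad x=x_1-\varphi(x_1),\qquad \gamma=\frac1{1-\varphi[x,x_1]},\qquad Z=xI+\gamma v\,w(x).
$$
We have $|x-x_1|\le t$, so $x\in J$. Further, $|\varphi[x,x_1]|\le4\nu^3t\le1/8$. Thus $8/9\le\gamma\le8/7$ and $\|Z\|\le1/2$.

The definitions give $\gamma\varphi(x)=\varphi(x_1)=x_1-x$. Consequently,
$$
(zI-Z)^{-1}=\frac1{z-x}\Big(I+\frac{\gamma v\,w(x)}{z-x_1}\Big),\qquad w(x)(zI-Z)^{-1}=\frac{w(x)}{z-x_1}.
$$
Let $X=\begin{bmatrix}D\\P\end{bmatrix}$, and define $X'=\begin{bmatrix}D'\\P'\end{bmatrix}$ by
$$
(X'-X)(zI-Z)=\gamma X(z)v\,w(x)-X(x_1)v\,w(z). \tag{8}
$$
Substitute $w(z)=w(x)+(z-x)w[z,x]$ and use $\gamma-1=\gamma\varphi[x,x_1]$. This gives
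$$
X'-X=\gamma X[z,x_1]v\,w(x)-X(x_1)v\,\big(w[z,x]+\gamma\varphi[z,x,x_1]w(x)\big).
$$
The right side is a real polynomial of degree less than $\nu$. So $X'$ defines a canonical form, which depends rationally on $\varepsilon$ and equals $X$ at $\varepsilon=0$.

*The parameters separate.* Consider the top block of (8). By (7), its first term on the right has $\|\cdot\|_\infty$ norm at least $4t/9$. Since $w=\psi D$, the second has norm at most $\|y\|h\le t/9$. On the unit circle $\|zI-Z\|\le3/2$, so
$$
\|D'-D\|_\infty\ge2t/9\ge3\sqrt\nu\,\varepsilon .
$$
This proves the first inequality of (4) for both targets.

*The outputs stay close.* The top block of (8) can be rewritten as
$$
D'(z)(zI-Z)=\big((z-x)I-y\psi(z)\big)D(z). \tag{9}
$$
For $|z|\ge1$, we have $|z-x|\ge3/4$ and $\|y\|\|\psi(z)\|\le1/4$. Hence $D'(z)$ is invertible for $|z|>1$, as required.

Multiply (8) on the left by $[-G\ \ I]$ and on the right by the inverse of (9). The result is
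$$
G'-G=\big(G(z)-G(x_1)\big)\,y\,\frac{\psi(z)}{z-x-\psi(z)y}.
$$
The last factor has norm at most $2$ on $|z|\ge1$. By (6) and (7),
$$
\|G'-G\|_K\le6t\beta^{-\nu}\Delta(K+32n^4)\le3000\Delta n^5K\beta^{-\nu}\varepsilon. \qquad∎
$$

### D. Proof of Lemma 3

Geometric spacing of nodes goes back to Newman [12], and the interpolating functions below are of the type used by Shapiro and Shields [13]. The letter $c$ denotes positive constants.

**Step 1: The system.** Choose a real monic polynomial $q$ with zeros $\zeta_1,\dots,\zeta_\nu\in E$, such that $\|q\|_\infty\le\beta^\nu e^{o(n)}$ and every nonreal zero has $|\operatorname{Im}\zeta_s|\ge1/n$. To obtain it, multiply a nearly extremal polynomial in (3) by its conjugate, take a power, and fill the remaining degree with factors $z-1$. Then let the tolerance tend to zero sufficiently slowly.

Counting multiplicity, give each real zero and each conjugate pair its own level $j(s)\in\{1,\dots,\nu\}$. Put
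$$
\tau=n^3/K,\qquad t_s=\tau n^{j(s)/\nu},\qquad \lambda_{s,k}=\zeta_s\big(1-t_s(1+kn^{-3})\big),\quad 1\le k\le p .
$$
Then $\tau\le t_s\le n^4/K\le1/n$. For large $n$, all poles are at least $1/K$ apart, and
$$
|\lambda_{s,k}-\lambda_{s',l}|\ge\max(t_s,t_{s'})/n\qquad(s\ne s'). \tag{10}
$$
For different levels, (10) follows by comparing moduli. For equal levels, it follows by comparing imaginary parts.

Index the states by $i=(s,k)$ and write $k(i)=k$. Let $\Lambda=\operatorname{diag}(\lambda_i)$, let row $i$ of $B$ be $e_{k(i)}^\top$, and let $C=e_1[1\ \cdots\ 1]$. A unitary change of the conjugate coordinates makes this realization real. It is minimal and $\|B\|\|C\|\le n$. Its $\nu$-step controllability matrix consists of invertible Vandermonde blocks. Thus Assumption 1 holds, with
$$
D=\operatorname{diag}(a_1,\dots,a_p),\qquad a_k(z)=\prod_s(z-\lambda_{s,k}).
$$
By (5), $|a_k(z)|\le|q((1+2/n)z)|$ on the unit circle. Hence $\|D\|_\infty\le\beta^\nu e^{o(n)}$.

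**Step 2: Filters that isolate the modes.** Let
$$
\mathcal B_i(z)=\prod_{j\ne i}\frac{z-\lambda_j}{1-\bar\lambda_jz},\qquad
\tilde f_i(z)=\frac{\mathcal B_i(z)}{\mathcal B_i(\lambda_i)}\Big(\frac{1-|\lambda_i|^2}{1-\bar\lambda_iz}\Big)^2 .
$$
Then $\tilde f_i(\lambda_j)=\delta_{ij}$.

We bound $|\mathcal B_i(\lambda_i)|$ from below. Poles with moduli $1-u$ and $1-u'$ contribute a factor of modulus at least $|u-u'|/(u+u')$. If their levels differ by $d\ge1$, this is at least $\tanh(d\log n/(4\nu))$. A pole on the same level contributes at least $n^{-5}$, because the poles are $1/K$ apart and $|1-\bar\lambda_j\lambda_i|\le1-|\lambda_j|^2+|\lambda_i-\lambda_j|$.

Each level holds at most $2p$ poles, and $-\log\tanh$ is decreasing and integrable on $(0,\infty)$. Therefore $|\mathcal B_i(\lambda_i)|\ge e^{-O(n/\log n)}$. Since $|\mathcal B_i|=1$ on the unit circle, Parseval's identity gives
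$$
\|\tilde f_i\|_2\le\frac{2(1-|\lambda_i|^2)^{1/2}}{|\mathcal B_i(\lambda_i)|},\qquad
\|(z-\lambda_i)\tilde f_i\|_2=\frac{(1-|\lambda_i|^2)^{3/2}}{|\mathcal B_i(\lambda_i)|}.
$$

Put $W=\lfloor K/(8n)\rfloor$, so that $\tau W\ge n^2/9$. On $|z|\le1+\tau/2$, each Blaschke factor and the bracket in $\tilde f_i$ have modulus at most $4$. By Cauchy's estimate and $K\le e^n$, the Taylor coefficients of $\tilde f_i$ of degree at least $W$ have total magnitude at most $e^{-cn^2}$.

Truncate these terms. The resulting matrix of values at the poles is $I+O(e^{-cn^2})$, and we recombine the truncations using its inverse. This gives polynomials $f_i$ of degree less than $W$ with
$$
f_i(\lambda_j)=\delta_{ij},\qquad \|f_i\|_2+K\|(z-\lambda_i)f_i\|_2\le e^{o(n)}K^{-1/2}. \tag{11}
$$
Let $F=\sum_if_i$. Then $F(\Lambda)=I$ and $1\le\|F\|_1\le\sqrt K\|F\|_2\le e^{o(n)}$. Set $\rho=n^{-4}/\|F\|_1$.

**Step 3: The input and the statistic.** We use $n+p$ probes: $f_i$ on input channel $k(i)$ for each $i$, and $F$ on each of the $p$ channels. The real and imaginary parts of a probe each occupy an epoch of length $2W$. In the first half of an epoch, we feed in the coefficients in decreasing order of degree. In the second half, the input is zero.

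All epochs fit into $K$ steps. Scale the whole input by a factor $\alpha$ so that its energy is one. By (11), $\alpha\ge e^{-o(n)}\sqrt K$.

Apply this input to an arbitrary system $(A',B',C')$ of order $n$. For each probe, form $(x^{\rm Re}+\mathrm i\,x^{\rm Im})/\alpha$ from the states at the midpoints of its two epochs. For a probe $f$ on channel $k$, this vector is $f(A')B'e_k$ plus $O(n)$ terms from earlier epochs. Each of those terms has the form $(A')^lg(A')B'e_{k'}$, with $l\ge W$ and $\|g\|_1\le e^{o(n)}$.

Let the first $n$ vectors be the columns of $\mathcal Q$. The last $p$ form a matrix $\mathcal L_{A'}(B')$. The map $\mathcal L_{A'}$ is linear, depends polynomially on $A'$, and commutes with changes of state coordinates. Let $\mathcal O$ be the $n\times n$ matrix with rows $e_1^\top C'f_i(A')$. Define $M=(M_0,M_1,M_2,M_3)$ by
$$
M_0=\mathcal O\mathcal Q,\quad M_1=K(\mathcal OA'-\Lambda\mathcal O)\mathcal Q,\quad M_2=\mathcal O\mathcal L_{A'}(B'),\quad M_3=C'F(A')\mathcal Q. \tag{12}
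$$

After a midpoint state $x$, the noise-free outputs are $C'(A')^lx$ for $0\le l\le W$. So each entry of (12) is obtained by weighting two such output segments with the coefficients of $f_i$, $K(z-\lambda_i)f_i$ or $F$, and dividing by $\alpha$. There are $O(n^2)$ entries. By (11), $M=L\mu$ with $\|L\|_{\rm F}\le e^{o(n)}/K$.

At $(\Lambda,B,C)$ we have $\mathcal O=I$, and the terms from earlier epochs are $O(e^{-cn^2})$. Hence $M(\theta_*)$ is within $O(e^{-cn^2})$ of $M_*=(I,0,B,C)$. This proves (a).

**Step 4: Reconstruction.** For any complex $M$ with $\|M-M_*\|\le\rho$, put
$$
\widetilde A=\Lambda+K^{-1}M_1M_0^{-1},\qquad \widetilde B=\mathcal L_{\widetilde A}^{-1}(M_2),\qquad \widetilde C=M_3M_0^{-1}F(\widetilde A)^{-1}. \tag{13}
$$
We check that these are defined. First, $\|\widetilde A-\Lambda\|\le2\rho/K$, so $\|\widetilde A\|\le1-\tau/2$. Also $\|\widetilde A^k-\Lambda^k\|\le2\rho$ for $k\le K$. It follows that $F(\widetilde A)$ and $\mathcal L_{\widetilde A}$ are within $O(n^{-4})$ of the identity. Thus $\widetilde B-B$ and $\widetilde C-C$ are $O(n^{-3})$.

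The eigenvalues of $\Lambda$ are $1/K$ apart. Hence $\widetilde A$ has simple eigenvalues $\tilde\lambda_i$ with $|\tilde\lambda_i-\lambda_i|\le2\rho/K$. Integrating its resolvent over $|z-\lambda_i|=1/(2K)$ shows that its spectral projectors are $e_ie_i^\top+O(\rho)$. So a matrix $I+O(\sqrt n\rho)$ diagonalizes $\widetilde A$. In those coordinates, the rows of $\widetilde B$ are $\tilde b_i^\top=e_{k(i)}^\top+O(n^{-3})$.

Equation (2) for the denominator $\widetilde D$ of (13) now reads
$$
\tilde b_i^\top\widetilde D(\tilde\lambda_i)=0\qquad(1\le i\le n). \tag{14}
$$
Let $\omega_j(z)=a_{k(j)}(z)/(z-\lambda_j)$. By Lagrange interpolation in each row, every monic $\widetilde D$ of degree $\nu$ can be written uniquely as
$$
\widetilde D=D+\sum_j\omega_j(z)\,e_{k(j)}g_j^\top,\qquad g_j\in\mathbb C^p .
$$

Fix $i=(s,k)$ and consider the disc $|z-\lambda_i|\le1/(2K)$. On it, $|z-\lambda_{s,l}|\le pt_s/n^3\le pn/K$. By (10), for $s'\ne s$,
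$$
\left|\frac{\omega_{s,l}}{\omega_{s,k}}\right|\le\Big(1+\frac{2p}{n^2}\Big)^\nu\le2,\qquad
\left|\frac{\omega_{s',l}}{\omega_{s,l}}\right|=\left|\frac{z-\lambda_{s,l}}{z-\lambda_{s',l}}\right|\le1 .
$$
Therefore $|\omega_j/\omega_i|\le2$ and $|a_l/\omega_i|\le2pn/K$ on this disc, for all $j$ and $l$.

After division by $\omega_i(\tilde\lambda_i)$, equation (14) becomes
$$
\sum_jT_{ij}g_j^\top=-\frac{\tilde b_i^\top D(\tilde\lambda_i)}{\omega_i(\tilde\lambda_i)}=O(n/K),\qquad
T_{ij}=\tilde b_{i,k(j)}\frac{\omega_j(\tilde\lambda_i)}{\omega_i(\tilde\lambda_i)} .
$$
We claim that $T_{ij}=\delta_{ij}+O(n^{-3})$. If $j=i$ or $k(j)\ne k(i)$, this follows from the estimate for $\tilde b_i$. Otherwise $\omega_j(\lambda_i)=0$, and Schwarz's lemma bounds the ratio at $\tilde\lambda_i$ by $8\rho$.

Thus $T-I$ has absolute row sums $O(n^{-2})$. Equation (14) has a unique solution, and $g_j=O(n/K)$. Synthetic division gives $\|\omega_j\|_\infty\le\nu^2\|D\|_\infty$, so
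$$
\|\widetilde D-D\|_\infty\le\beta^\nu e^{o(n)}/K. \tag{15}
$$
On $|z|=1+1/n$, the transfer function of (13) has norm $O(n^2)$. By the maximum principle, its numerator satisfies
$$
\|\widetilde P\|_\infty\le\beta^\nu e^{o(n)}. \tag{16}
$$

Let $\Phi(M)$ list the coefficients of $\widetilde D$ and $\widetilde P$ of degree less than $\nu$. Unique solvability of (14) means that the $\nu$-step controllability matrix of (13) is invertible. So $\Phi$ is a rational map with no singularities on the ball.

Suppose $M=M(\theta)$ lies in the ball, and let $(A',B',C')$ realize $\theta$. Then $M_0=\mathcal O\mathcal Q$ is invertible, and hence so is $\mathcal O$. By (12), the system (13) equals $(\mathcal OA'\mathcal O^{-1},\mathcal OB',C'\mathcal O^{-1})$. Similar systems have the same canonical form, which proves (b).

Finally, (15) and (16) show that $\Phi^{(\ell)}$ stays within $\beta^\nu e^{o(n)}K^{1-\ell}$ of a constant on the ball. Apply Cauchy's estimate on complex discs of radius $\rho/4$. Since $1/\rho\le e^{o(n)}$, it gives the same bound for the derivative on the ball of radius $3\rho/4$. This proves (c). ∎
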